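# PENALTY REVERSALS BEYOND BINARY ACTIONS: A CLASSIFICATION FOR ARBITRARY ACTION SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team that imitates the marginals of a joint training target can become less safe when the safety penalty on that target grows. For one state, Kullback–Leibler (KL) regularization, Boolean costs, and two actions per agent, the costs that allow such a reversal are known, and each has a witness on four joint actions. We remove the restriction on actions. On arbitrary measurable action spaces, four joint actions still suffice, and we determine every Boolean cost that never reverses. Exactly one new maximal cost appears: a three-voter majority that a fourth agent can override in either direction. A matroid argument replaces the computer enumeration used in the binary case. We also show that the Boolean assumption is essential, since a cost with three values can require $N-2$ joint actions for $N$ binary agents. Finally, KL protects strictly more Boolean costs than any other smooth $f$-divergence with positive curvature, and we give the exact list for every other power divergence.

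## 1 INTRODUCTION

Several offline multi-agent methods train a joint distribution over actions and deploy the product of its marginals. A safety penalty acts on the joint distribution, while the cost is incurred by the product. The two can move in opposite directions. Anonymous (2027) studied this effect and proved that, with binary actions and Boolean costs, any cost that allows a reversal does so for a target on four joint actions. That paper also listed the costs that never reverse.

Agents usually have more than two actions, and a third action can change the answer. Let two agents choose loads in $\{0,1,2\}$, with cost one when the total is at least three. Put mass $t$ on $(2,1)$, mass $2(1-t)/3$ on $(1,0)$, and mass $(1-t)/3$ on $(0,2)$. The target cost is $t$ and the deployed cost is $(2-t+8t^2)/9$. For $0<t<1/16$, a larger penalty lowers the first and raises the second. With binary loads, no threshold on the total ever reverses.

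Thus a cost can reverse although every restriction to two actions per agent is safe. Moreover, the general linear-programming bound on witness size grows with the number of actions. We ask: *which costs never reverse when the action spaces are unrestricted, and how many joint actions are needed to expose the others?* Our contributions are:

- **A witness theorem and classification for all action spaces.** Four joint actions suffice for every Boolean cost, with any number of agents and with discrete or continuous actions. The costs that never reverse come from the known binary families and one exceptional four-agent cost. No step uses a computer search.
- **The limit of bounded witnesses.** With three cost values, the required witness size for $N\ge7$ binary agents lies between $N-2$ and $N+1$.
- **The role of the regularizer.** Only KL protects the whole list. Pearson, squared Hellinger, reverse KL, and all other power divergences protect the same much shorter list.

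## 2 Related Work

**Reversals after policy extraction.** Matsunaga et al. (2023) observed that independent extraction can produce joint actions absent from the data. The closest work is Anonymous (2027), whose Theorems A.1 and A.2 are the binary-action cases of our Theorems 4.1 and 4.2. Their proof rests on an exact enumeration of the 65,536 four-variable cost tables. We do not use that enumeration. We quote their analytic safety results and their lower bound, stated in Section 3. We also borrow their analysis of closest opposing contexts and several constructions, credited where they occur.

**Multiplicative updates and product laws.** Baum & Eagon (1967) proved that a multiplicative update improves a polynomial objective over product distributions. Livnat et al. (2014) studied selection with a Boolean fitness function followed by recombination. In both settings, the update starts from independent coordinates. Here the starting law may have any dependence.

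**Combinatorial and analytic tools.** We use the circuit axioms for matroids (Oxley, 2011). Bérczi et al. (2023) study a different connection between matroid circuits and Boolean functions. Our reduction of a symmetric multi-affine maximum to a few points follows the method of Hoeffding (1956).

## 3 Problem Setup: Targets, Marginals, and Witnesses

**The penalty path.** There is one state and there are $N$ agents. Agent $i$ has a measurable action space $\mathcal A_i$, and $c$ is a bounded measurable cost on $\prod_i\mathcal A_i$. The cost is *Boolean* if its values lie in $\{0,1\}$. For a probability law $q$, let $\Pi q$ be the product of its marginals, and put

$$F_c(q)=\mathbb E_{\Pi q}\,c,\qquad dq_\lambda\propto e^{-\lambda c}\,dq,\qquad D_c(q)=\frac{d}{d\lambda}F_c(q_\lambda)\Big|_{\lambda=0}.$$

A *witness* is a law with $D_c(q)>0$. The cost is *universally monotone* if it has no witness. Equivalently, $F_c(q_\lambda)$ is nonincreasing in $\lambda$ for every $q$. On finite spaces, continuity makes it enough to consider positive $q$.

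**The response.** Write $a^{i\to x}$ for the joint action $a$ with coordinate $i$ replaced by $x$. Define the score $U_q(a)=\sum_i\mathbb E_{A\sim\Pi q}\,c(A^{i\to a_i})$. The product rule gives

$$D_c(q)=-\operatorname{Cov}_q(c,U_q),\qquad \mathbb E_qU_q=NF_c(q).\tag{1}$$

**Known binary results.** For binary inputs and disjoint index sets $H,I$, let

$$T_{n,k}(y)=\mathbf 1\Big\{\sum_{i=1}^ny_i\ge k\Big\},\qquad G_{H,I}(y)=\mathbf 1\Big\{2\sum_{i\in H}y_i+\sum_{i\in I}y_i\ge2\Big\}.$$

We use two results of Anonymous (2027), neither of which depends on the four-variable enumeration.

- **(K1)** Every $T_{n,k}$, every $G_{H,I}$, and the XOR cost $y_1\oplus y_2$ are universally monotone (their Lemma A.3 and Theorems A.12 and B.1).
- **(K2)** The cost $(1-y_3)(y_1\oplus y_2)$ has a witness, but none on at most three joint actions (their Proposition A.5).

## 4 Which Boolean Costs Never Reverse?

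Our first result shows that richer action spaces do not require larger witnesses. Both theorems in this section are proved in Appendix A.

**Theorem 4.1** (Four actions suffice on every action space). *Let $c$ be a Boolean cost on a finite product of arbitrary measurable spaces. If $c$ is not universally monotone, it has a witness supported on at most four joint actions. The number four cannot be reduced.*

**The complete list.** Say that $c$ is *induced* by $g$ if $c$ or $1-c$ equals $g(s_1,\dots,s_n)$, where each $s_j$ is a constant or a measurable function of one agent's action, and no agent is used twice. Define the *supervised majority* on $\{0,1,2\}\times\{0,1\}^3$ by

$$\mathrm{SM}(z,y)=\mathbf 1\{2z+y_1+y_2+y_3\ge4\}.$$

The supervisor forces cost zero with $z=0$, forces cost one with $z=2$, and leaves the outcome to the three voters with $z=1$.

**Theorem 4.2** (Classification on every action space). *A Boolean cost on a finite product of arbitrary measurable spaces is universally monotone if and only if it is induced by some $T_{n,k}$, by some $G_{H,I}$, by XOR, or by $\mathrm{SM}$.*

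Call two actions of an agent equivalent if exchanging them never changes the cost. A universally monotone Boolean cost has at most three classes of actions for one agent and at most two for every other agent. If five or more agents affect the cost, each has at most two classes. In particular, the capacity cost $\mathbf 1\{a_1+a_2\ge1\}$ on $[0,1]^2$ and the collision cost $\mathbf 1\{|a_1-a_2|\le1\}$ on $\mathbb R^2$ both reverse. The supervised majority has three classes for one agent, so no binary cost induces it.

## 5 What Changes with Other Costs and Regularizers?

**A third cost value.** The bound in Theorem 4.1 does not depend on team size. This fails once the cost may take one more value, even with binary actions. The proof is in Appendix B.

**Theorem 5.1** (Three values require linearly many actions). *For every $N\ge7$, some three-valued cost on $\{0,1\}^N$ has a witness but none on fewer than $N-2$ joint actions. Conversely, if a real cost on finite action sets has a witness, it has one on at most $1+\sum_i(|\mathcal A_i|-1)$ joint actions.*

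**Other divergences.** Let the action sets be finite, and let $f$ be twice continuously differentiable on $(0,\infty)$ with $f''>0$. Given a positive reference law $b$ and a reward $r$, the target maximizes $(r-\lambda c)^\top q-\sum_ab_af(q_a/b_a)$ over laws $q$. At a positive optimizer, equation (28) of Anonymous (2027) gives

$$\frac{dF_c}{d\lambda}=-\Big(\sum_ah_a\Big)\operatorname{Cov}_{\bar h}(c,U_q),\qquad h_a=\frac{b_a}{f''(q_a/b_a)},\qquad \bar h=\frac{h}{\sum_ah_a}.\tag{2}$$

Call $c$ *$f$-monotone* if this derivative is nonpositive at every positive optimizer, for all $b$, $r$, and $\lambda\ge0$. Appendix C proves the following comparison.

**Theorem 5.2** (KL protects the most costs).

1. *Every $f$-monotone Boolean cost is universally monotone. The converse holds for all Boolean costs if and only if $wf''(w)$ is constant, that is, the divergence is a multiple of KL.*
2. *Suppose $f''(w)=Cw^{\beta-2}$ with $\beta\ne1$. A Boolean cost is $f$-monotone if and only if it is induced by a conjunction $T_{n,n}$, by the majority $T_{3,2}$, or by $\mathbf 1\{z+y\ge2\}$ on $\{0,1,2\}\times\{0,1\}$. These costs are $f$-monotone for every $f$.*

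Pearson, squared Hellinger, and reverse KL correspond to $\beta=2$, $1/2$, and $0$.

## 6 Conclusion

The four-action phenomenon comes from the cost having two values and does not depend on the action spaces. Enlarging those spaces adds a single maximal cost that never reverses, while a third cost value makes the witness size linear in the number of agents. All our results concern one state and exact extraction. The exact witness size for three-valued costs, between $N-2$ and $N+1$, remains open.

## APPENDIX ROADMAP

Section A.1 gives two tests that produce small witnesses. Section A.2 proves that the supervised majority never reverses. Sections A.3–A.5 classify the finite costs with no four-action witness, and Section A.6 passes to general action spaces. Appendices B and C prove Theorems 5.1 and 5.2.

## A PROOF OF THE WITNESS THEOREM AND THE CLASSIFICATION

Costs are Boolean throughout this appendix. Action sets are finite until Section A.6.

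### A.1 Restrictions and two tests

We first fix terminology and record two inequalities that hold when no small witness exists.

A joint action, or *point*, is *costly* if $c=1$ and *costless* otherwise. The cost is *$k$-safe* if it has no witness on at most $k$ points. A *context* for an agent is a choice of the other agents' actions. The *section* of an action is the cost as a function of the context.

A *restriction* replaces each action set by a nonempty subset and drops agents left with one action. By (1), restriction and the complementation $c\mapsto1-c$ preserve $k$-safety. Keeping one action for each distinct section gives the *reduced form* of $c$, which induces $c$.

For a law $v$ and a point $z$, put $\Delta(v,z)=U_v(z)-NF_c(v)$. This is the derivative of $F_c((1-t)v+t\delta_z)$ at $t=0$.

**Lemma A.1** (Endpoint and local tests). *Let $z$ be costly.*

*(a) If $c$ is $k$-safe and $v$ is supported on at most $k-1$ costless points, then $\Delta(v,z)\ge0$.*

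*(b) Let $c$ be 3-safe. Suppose $a$, $b$, and every $a^{i\to z_i}$ are costless. Then $\sum_j\phi_j\ge0$, where*

$$\phi_j=\sum_{i\ne j}c(a^{i\to z_i,\,j\to b_j})-N\,c(a^{j\to b_j}).$$

*Proof.* For $q=(1-t)v+t\delta_z$, equation (1) gives

$$-D_c(q)=t\{U_q(z)-NF_c(q)\}=t\Delta(v,z)+O(t^2).$$

This proves (a). For $v=(1-\varepsilon)\delta_a+\varepsilon\delta_b$, expanding the product law gives $\Delta(v,z)=\varepsilon\sum_j\phi_j+O(\varepsilon^2)$, which proves (b). □

Note that $\phi_j=0$ whenever $b_j=a_j$.

### A.2 Safety of the supervised majority

The proof combines a polynomial inequality with constraints that the marginals place on the joint law.

For $p\in[0,1]^3$, write $\bar p_i=1-p_i$, $e_2=p_1p_2+p_1p_3+p_2p_3$, and $e_3=p_1p_2p_3$. Independent voters with these means have a majority of ones with probability $M=e_2-2e_3$. Put $\bar M=1-M$ and

$$\psi=M+p\cdot\nabla M=3e_2-8e_3.$$

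Order the voters so that $(\alpha,\beta,\gamma)=(\bar p_1,\bar p_2,\bar p_3)$ is nondecreasing. Set $\sigma=\alpha+\beta$ and $\tau=(\alpha+\beta+\gamma)/2$.

**Lemma A.2.** *If $0\le b\le\min\{1,\sigma,\tau\}$, then $b\psi\le1$.*

*Proof.* Put $l=1-b$. The hypothesis is equivalent to $\sum_i(p_i-l)_+\le1-l$. Maximize $\psi$ over $p\ge0$ under this constraint, and choose a maximizer with as many coordinates in $\{0,l\}$ as possible.

The function $\psi$ is affine in each coordinate. When $p_i+p_j$ is fixed, it is affine in $p_ip_j$. Suppose a coordinate lay in $(0,l)$, or two unequal coordinates exceeded $l$, or a coordinate exceeded $l$ while the constraint was slack. In each case the corresponding parameter could move in both directions, so $\psi$ would be constant in it. We could then move one more coordinate to $l$, a contradiction. Hence $k$ coordinates equal $l+(1-l)/k$, for some $k\in\{0,1,2,3\}$, and the rest lie in $\{0,l\}$.

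If a coordinate is zero, the other two have sum at most $1+l$, so $b\psi\le\frac34(1-l)(1+l)^2\le\frac89$. Assume now that none is zero.

For $k=0$ or $3$, we have $p=(a,a,a)$ and $b\le\frac32(1-a)$. The AM–GM inequality gives

$$b\psi\le12\,a^2(1-a)(\tfrac98-a)\le12(\tfrac{17}{32})^4<1.$$

For $k=1$, it gives $b\psi=\frac52(2l)(1-l)(\frac65-l)\le\frac52(\frac{11}{15})^3<1$.

For $k=2$, we have $4b\psi=(1-l^2)(3+7l-8l^2)$, and therefore

$$4-4b\psi=4l^4-(4l-1)(1-3l)(1-l^2).$$

The subtracted term is positive only for $\frac14<l<\frac13$. There $(4l-1)(1-3l)\le l^2/4$ and $1-l^2\le15l^2$, so the right side is nonnegative. □

**Theorem A.3.** *The cost $\mathrm{SM}$ is universally monotone.*

*Proof.* Let $(Z,Y)\sim q$, with $p_i=\mathbb EY_i$, $m=\Pr(Z=1)$, and $h=\Pr(Z=2)$. For $\{i,j,k\}=\{1,2,3\}$, define

$$o_i=p_i\bar p_j\bar p_k+\bar p_ip_jp_k,\qquad o=o_1+o_2+o_3,\qquad w_i=\partial_iM=o-o_i.$$

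Up to an additive constant, the score is

$$U=\mathbf 1\{Z=2\}+M\,\mathbf 1\{Z=1\}+m\sum_iw_iY_i,\qquad \theta:=\mathbb EU=h+m\psi.$$

We must show that $\mathbb E[c\,(U-\theta)]\ge0$.

*Reduction to one inequality.* The map $(Z,Y)\mapsto(2-Z,\mathbf 1-Y)$ replaces $c$ by $1-c$, $M$ by $\bar M$, and $U$ by $1+2mo-U$. It preserves the covariance and changes the sign of $\theta-M-mo$. We may therefore assume $\theta\le M+mo$, and then order the voters as above. On costly points,

$$U-M-mo=\bar M\,\mathbf 1\{Z=2\}+m\sum_io_i(Y_j+Y_k-1).\tag{3}$$

Thus $U\ge\theta$ on costly points with $Z=1$. Since $U\ge1$ when $Z=2$, the proof is complete if $\theta\le1$.

Assume $\theta>1$. Then $m>0$, and $b=m/(1-h)\le1$ satisfies $b\psi>1$. Lemma A.2 gives $b>\min\{\sigma,\tau\}$. Put

$$X_i=h+\mathbb E[c\,(Y_j+Y_k-1)]=\mathbb E(Z+Y_j+Y_k-2)_+\ge0.$$

By (3), it suffices to prove

$$\sum_io_iX_i\ \ge\ h\,(o-\bar M/m).\tag{4}$$

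*Constraints from the marginals.* Write $|Y|=Y_1+Y_2+Y_3$. The sum $\sum_i(Z+Y_j+Y_k-2)_+$ is at least $|Y|-3$, $|Y|-1$, and $|Y|$ for $Z=0,1,2$, respectively. Together with $x_+\ge x$, this gives

$$X_3\ge m+2h-\sigma,\qquad \sum_iX_i\ge2m+3h-2\tau.\tag{5}$$

Since $m=b(1-h)$, it follows that

$$b\ge\sigma\ \Rightarrow\ X_3\ge(2-\sigma)h,\qquad b\ge\tau\ \Rightarrow\ \sum_iX_i\ge(3-2\tau)h.\tag{6}$$

At least one premise holds and $b\le1$, so $\sum_iX_i\ge h$.

We also need some elementary relations. The formulas $w_i=\bar p_j+\bar p_k-2\bar p_j\bar p_k$ and $\bar M=\bar p_j\bar p_k+\bar p_iw_i$ give

$$\bar M-\sigma w_1=\beta^2(2\gamma-1),\qquad \bar M-\sigma w_2=\alpha^2(2\gamma-1),\qquad \bar M-\sigma w_3\ge\alpha^2(2\beta-1),\tag{7}$$

$$w_1-w_2=(\beta-\alpha)(1-2\gamma),\qquad w_2-w_3=(\gamma-\beta)(1-2\alpha).\tag{8}$$

The inequality in (7) uses $\gamma\ge\beta$. We now prove (4) in four cases.

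*Case 1: $m\ge\sigma$.* Put $\pi_i=\bar p_ip_jp_k\le o_i$. Then $\pi_1\le\pi_2\le\pi_3$ and $o-\bar M/m\le o-\bar M\le\sum_i\pi_i$. By (5), $X_3\ge2h$. If $\gamma\ge\sigma$, then

$$\pi_1+\pi_2\le(1-\gamma)\sigma\le(1-\sigma)\gamma\le\pi_3,$$

so $\pi_3X_3\ge h\sum_i\pi_i$. If $\gamma<\sigma$, then $\tau<m$, and (5) gives $\sum_iX_i\ge3h$. Hence

$$\sum_i\pi_iX_i\ge\pi_1\sum_iX_i+(\pi_3-\pi_1)X_3\ge h(\pi_1+2\pi_3)\ge h\sum_i\pi_i.$$

*Case 2: $m<\sigma$ and $\gamma\ge\frac12$.* By (7), $\bar M\ge\sigma w_1$ and $\bar M\ge\sigma w_2$. We also have $\bar M\ge\sigma w_3$, by (7) if $\beta\ge\frac12$ and by (8) otherwise. Thus $o-\bar M/m\le\min_io_i$, and (4) follows from $\sum_iX_i\ge h$.

*Case 3: $m<\sigma$ and $\gamma<\frac12\le\sigma$.* Here $\tau<\sigma$, so $b>\tau$. By (8), $o_1$ is the smallest $o_i$. By (6), the left side of (4) is at least $ho_1(3-\sigma-\gamma)$. By (7), the right side is at most $h\{o_1+\beta^2(1-2\gamma)/\sigma\}$. It remains to check that

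$$\sigma\,o_1\,(2-\sigma-\gamma)\ge\beta^2(1-2\gamma).$$

This is the product of the three bounds $\sigma\ge\frac12$, $\ o_1=\alpha(1-\beta-\gamma)+\beta\gamma\ge\beta^2$, and $2-\sigma-\gamma\ge2-3\gamma\ge2(1-2\gamma)$.

*Case 4: $m<\sigma<\frac12$ and $\gamma<\frac12$.* The multi-affine function $\psi$ takes the values $1,2,\frac74,\frac54$ at the vertices of $[\frac12,1]^3$. Hence $\psi\le2$ and $b>\frac12>\sigma$. By (6), the left side of (4) is at least $ho_3(2-\sigma)$. By (7), the right side is at most $h\{o_3+\alpha^2(1-2\beta)/\sigma\}$. It remains to check that

$$\sigma\,o_3\,(1-\sigma)\ge\alpha^2(1-2\beta).$$

This is the product of $\sigma\ge2\alpha$, $\ o_3=\gamma(1-\sigma)+\alpha\beta\ge\alpha/2$, and $1-\sigma\ge1-2\beta>0$. □

### A.3 Unate costs and circuit elimination

A cost is *unate* if each action set has a total order that makes the cost nondecreasing in every coordinate. We show that the local test forces an elimination property, which then determines the cost.

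Fix such orders. The *dual* cost is obtained by reversing them and complementing $c$. An action is *forcing* if its section is identically one, and a *veto* if its section is identically zero.

**Lemma A.4** (Elimination). *Let $c$ be unate and 3-safe.*

*(a) If $a$ lies below two distinct maximal costless points and $a^{j\to x}$ is costly, then $x$ is forcing.*

*(b) If $a$ lies above two distinct minimal costly points and $a^{j\to x}$ is costless, then $x$ is a veto.*

*Proof.* For (a), let $z$ be the coordinatewise maximum of the two maximal points. It is costly. Each $a^{i\to z_i}$ lies below one of the two points and is costless.

Let $b_j=x$, and give every other coordinate of $b$ its least value. If $x$ is not forcing, $b$ is costless. In Lemma A.1(b), monotonicity gives $\phi_k=0$ for $k\ne j$, whereas $\phi_j\le(N-1)-N<0$. This is a contradiction. Part (b) is the dual statement. □

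**Lemma A.5** (Two sections). *If a unate 3-safe cost has no veto, every agent has at most two distinct sections.*

*Proof.* Label one agent's actions $0<1<\dots<K$. For a context $y$, let $\vartheta(y)$ be the least $x$ with $c(x,y)=1$, or $\infty$ if there is none. This function is nonincreasing. Call $y$ *active* if $0<\vartheta(y)<\infty$. For active $y$, every minimal costly point below $(\vartheta(y),y)$ has first coordinate $\vartheta(y)$.

It suffices to show that $\vartheta$ is constant on active contexts. Otherwise choose active $y,y'$ with $\vartheta(y)<\vartheta(y')$ at the least possible Hamming distance.

If $y'\le y$, then $(K,y)$ lies above two minimal costly points while $(0,y)$ is costless. This contradicts Lemma A.4(b). Hence $y'_i>y_i$ for some $i$. Put $y^+=y^{i\to y'_i}$. This context is closer to $y'$ and has $\vartheta(y^+)\le\vartheta(y)$, so it is not active. Thus $\vartheta(y^+)=0$.

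The costly point $(0,y^+)$ differs in one coordinate from the costless point $(0,y)$. By Lemma A.4(b), it lies above a unique minimal costly point $u$. Since $(0,y')$ is costless, some coordinate $k$ has $y'_k<u_k\le y^+_k$. Put $y''=(y^+)^{k\to y'_k}$.

The point $(0,y'')$ lies below $(0,y^+)$ but not above $u$, so it is costless. The point $(\vartheta(y),y^+)$ lies above $u$ and above a minimal costly point with first coordinate $\vartheta(y)>0$. Lemma A.4(b) therefore makes $(\vartheta(y),y'')$ costly. So $0<\vartheta(y'')\le\vartheta(y)$, and $y''$ is closer to $y'$ than $y$ is. This contradicts the choice of the pair. □

**Lemma A.6** (Costs with no veto). *A nonconstant, reduced, unate, 4-safe cost with no veto is some $T_{n,k}$ or $G_{H,I}$.*

*Proof.* By Lemma A.5, all agents are binary, so we identify points with subsets. By Lemma A.4(b), if $C,C'$ are distinct minimal costly sets, then $(C\cup C')\setminus\{j\}$ is costly for every $j$. The minimal costly sets therefore satisfy the circuit axioms, and the costless sets are the independent sets of a matroid (Oxley, 2011, Section 1.1).

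Let $r$ be its rank, $H$ its set of loops, and $I$ the set of other elements. The loops are the agents with a forcing action. Since the cost is reduced, every element belongs to a circuit, so no element belongs to all bases.

Suppose a circuit $C\subseteq I$ has $|C|\le r$. Choose $j\in C$, extend $C\setminus\{j\}$ to a basis $B$, and choose $e\in B\setminus C$. Some basis avoids $e$, so $B\setminus\{e\}$ lies in two distinct bases. Adding $j$ makes it costly, although $j\notin H$. This contradicts Lemma A.4(a).

Hence a set is costly exactly when it meets $H$ or contains $r+1$ elements of $I$. This is $T_{n,r+1}$ if $H=\varnothing$, and $G_{H,I}$ if $r\le1$.

In the remaining case, $c$ has the restriction $x\vee y_1y_2y_3$. We use the witness from Section A.4.1 of Anonymous (2027). Let $v$ be uniform on $(0,110),(0,101),(0,011)$, and let $z=(1,000)$. Then $\Delta(v,z)=1-4\cdot\frac8{27}<0$, contradicting 4-safety. □

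**Proposition A.7** (All unate costs). *Let $c$ be nonconstant, reduced, unate, and 4-safe. Then $c$ or its dual is some $T_{n,k}$ or $G_{H,I}$, or one agent has exactly three sections $0,g,1$, all other agents are binary, and*

$$g\in\{y_1,\ y_1\vee y_2,\ y_1y_2,\ T_{3,2}\}.$$

*In the latter case, $c$ is a restriction of $\mathrm{SM}$.*

*Proof.* By Lemma A.6 and its dual, we may assume there are both a veto and a forcing action. Two different agents cannot hold these, so one agent holds both and no other agent holds either. If this agent has no third action, then $c=T_{1,1}$.

Otherwise delete the veto. The resulting cost is reduced and has a forcing action but no veto. By Lemma A.6 it has the form $G$, since a threshold with a forcing action is a disjunction. Thus the original agent has exactly three actions and all others are binary. Its middle section is some $g=G_{H,I}$ that depends on all its variables, so $|I|\ne1$.

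The same argument applied to the dual shows that $g^*(y)=1-g(\mathbf 1-y)$ also has the form $G$. Its minimal costly sets have size $|H|+\max\{|I|-1,0\}$, which must therefore be at most two. This leaves the four listed functions and $y_1\vee y_2y_3$. The last is excluded because its dual $y_1(y_2\vee y_3)$ does not have the form $G$. Each listed function is a restriction of $T_{3,2}$. □

### A.4 Costs containing an XOR table

The simplest nonunate cost is a two-by-two XOR table. One such table determines a 4-safe cost completely. This extends Proposition A.7 of Anonymous (2027) to larger action sets.

**Lemma A.8.** *If a 4-safe cost has a two-agent XOR restriction, it is induced by XOR.*

*Proof.* We first show that the table does not change when a third agent changes action. Write $c(0,y)=y_1\oplus y_2$ and $c(1,y)=g(y)$, and suppose $g$ is not XOR. After complementing $c$ and flipping $y_1$ if necessary, $g$ has at most two ones.

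If $g=0$, take $v=\frac14\delta_{(0,00)}+\frac12\delta_{(0,11)}+\frac14\delta_{(1,01)}$ and $z=(0,10)$. Then $\Delta(v,z)=\frac{17}{16}-\frac98<0$.

Otherwise let $v_s=(1-s)\delta_{(0,00)}+s\delta_{(0,11)}$, and let $\tilde g$ be the multilinear extension of $g$. For $g(y)=1$,

$$\Delta(v_s,(1,y))=\tilde g(s,s)-2s(1-s)+(1-2s)(y_1+y_2-2s).$$

If $g$ has a single one, this equals $-\frac14$ at $s=\frac12$. If it has two, then $g(00)=1$ or $g(11)=1$. Flipping both bits if necessary, take $y=00$. At $s=\frac25$, the value is at most $(15-12-4)/25<0$. Each case contradicts Lemma A.1(a). Changing one agent at a time, we conclude that every XOR table is the same for all actions of the remaining agents.

Now fix those agents and view $c$ as a matrix, with $c(x,y)=x\oplus y$ for $x,y\in\{0,1\}$. Suppose another row $x$ is constant on columns $0,1$. After complementing and swapping rows $0,1$ if necessary, that constant is zero. Then $v=\frac23\delta_{(x,1)}+\frac13\delta_{(0,0)}$ and $z=(1,0)$ give $\Delta=\frac13-\frac49<0$. So no row is constant on the columns of an XOR table. The same holds with rows and columns exchanged.

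Put $s_1(x)=c(x,0)$ and $s_2(y)=c(0,y)$. Rows $x$ and $1-s_1(x)$ form an XOR table on columns $0,1$, so they differ in every column. Rows $0$ and $1$ also differ in every column. Therefore $c(x,y)=s_1(x)\oplus s_2(y)$. Every entry now belongs to an XOR table, so it does not depend on the remaining agents. □

### A.5 The other nonunate costs

It remains to exclude nonunate costs that contain no XOR table. The choice of closest opposing contexts and the argument for $d=3$ below come from Section A.6 of Anonymous (2027). The local test and Proposition A.7 handle the other distances.

**Proposition A.9.** *Every nonunate 4-safe cost is induced by XOR.*

*Proof.* Some agent has two incomparable sections, so two contexts rank two of its actions in opposite ways. Over all agents, choose such contexts at the least Hamming distance $d$. If $d=1$, Lemma A.8 applies. Suppose $d\ge2$. By minimality, we obtain a restriction to $\{0,1\}\times\{0,1\}^d$ of the form

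$$c(x,\mathbf 0)=x,\qquad c(x,\mathbf 1)=1-x,\qquad c(x,y)=h(y)\ \text{ for all other }y.$$

Every face obtained by fixing a coordinate is unate.

Let $e_i$ denote the unit vectors. We claim that the values $h(e_i)$ are not all equal. Otherwise, after complementing $c$ and flipping $x$ if necessary, they are all zero. Apply Lemma A.1(b) with $a=(0,\mathbf 0)$, $b=(1,e_1)$, and $z=(0,\mathbf 1)$. Then $\phi_x=-(d+1)$ and $\phi_{y_1}\le d$, and the other terms vanish. This proves the claim. By flipping all coordinates, the values $h(\mathbf 1-e_i)$ are not all equal either.

*Distance $d=2$.* We may assume $h(10)=1$ and $h(01)=0$. Take $a=(0,01)$, $b=(1,11)$, and $z=(1,00)$. Then $(\phi_x,\phi_{y_1},\phi_{y_2})=(1,-2,0)$, a contradiction.

*Distance $d=3$.* Let $k_j$ count the contexts of weight $j$ with $h=1$. At marginals $(r,s,s,s)$, the deployed cost is $J(s)+(r-\frac12)L(s)$, where

$$L=(1-s)^3-s^3,\qquad J=\tfrac12\{(1-s)^3+s^3\}+k_1s(1-s)^2+k_2s^2(1-s).$$

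Put $K=J'+(s-\frac12)L'$. Apply Lemma A.1(a) to $v=(1-s)\delta_{(0,\mathbf 0)}+s\delta_{(1,\mathbf 1)}$, with $z=(1,\mathbf 0)$ and with $z=(0,\mathbf 1)$. For all $s\in(0,1)$, this gives

$$(1-s)L-sK\ge0,\qquad -sL+(1-s)K\ge0.$$

At $s=\frac12$, these force $J'(\frac12)=0$. The first expression then has an interior minimum there, which forces $J''(\frac12)=0$. The two equations read $k_1=k_2$ and $k_1+k_2=3$, which is impossible.

*Distance $d\ge4$.* On the face $y_i=0$, the coordinate $x$ affects the cost in exactly one context, namely $\mathbf 0$. The face therefore depends on all its coordinates. By Proposition A.7, it is some $T_{n,k}$ or $G_{H,I}$, up to flips and complementation.

A coordinate of $T_{n,k}$ matters in $\binom{n-1}{k-1}$ contexts. In $G_{H,I}$ with $|I|\ge2$, a coordinate in $H$ matters in $|I|+1$ contexts, and one in $I$ matters in $|I|-1$. So the face is a conjunction, a disjunction, or $G_{H,I}$ with $|I|=2$ and $x\in I$.

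In each case, $h$ is constant on the contexts of weight at least two in this face. Since $d\ge4$, any two such faces share a context of weight two. All values $h(\mathbf 1-e_i)$ are therefore equal, a contradiction. □

### A.6 Completion of the proofs

The finite classification bounds the number of sections, which allows us to pass to arbitrary action spaces.

*Proof of Theorems 4.1 and 4.2.* Let $c$ be a 4-safe Boolean cost on arbitrary measurable spaces. By Propositions A.7 and A.9, each agent has at most three sections in every finite restriction. The same holds for $c$, because four distinct sections would be distinguished by finitely many contexts.

For the same reason, the section of an action is determined by its costs in finitely many fixed contexts. The map sending each action to a chosen representative with the same section is therefore measurable. Replacing the coordinates by representatives one at a time does not change the cost. Thus $c$ is induced by a finite 4-safe restriction, and hence by a cost listed in Theorem 4.2.

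Conversely, suppose $c$ is induced by a listed cost $g$. By (1), $D_c(q)=D_g(q')$, where $q'$ is the law of $(s_1,\dots,s_n)$ under $q$. This is nonpositive by (K1) and Theorem A.3.

Thus 4-safety, membership in the list, and universal monotonicity are equivalent. Result (K2) shows that four cannot be replaced by three. □

## B COSTS WITH THREE VALUES

The upper bound comes from a linear program. For the lower bound, we tune a cost so that it reverses only when probability is spread over many different single-agent failures.

*Proof of Theorem 5.1.* Consider the laws with the same marginals as a given witness. On this polytope, $U_q$ and $F_c(q)$ are fixed, so $D_c$ is linear by (1). The polytope is defined by nonnegativity and $1+\sum_i(|\mathcal A_i|-1)$ equations. A maximizing vertex is a witness with at most that many atoms.

For the lower bound, put $n=N-3$, $k=n-1\ge3$, and $\kappa=k/(2k-3)$. On $\{0,1\}^n\times\{0,1\}^3$, define

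$$c=A(1+\kappa B),\qquad A=x_1\cdots x_n,\qquad B=y_1y_2y_3.$$

Its values are $0$, $1$, and $1+\kappa$.

*A witness exists.* Put mass $1-s$ on $(\mathbf 1,000)$ and mass $s/n$ on each $(\mathbf 1-e_j,111)$. The penalty preserves this family and increases $s$. The deployed cost is $(1-s/n)^n(1+\kappa s^3)$. At $s=1$, its derivative has the sign of $\kappa(2-3/n)-1$, which is positive because $n>k$. Any $s<1$ close enough to one gives a witness.

*No witness has at most $n$ atoms.* Let $q$ have at most $n$ atoms, and put $s=q(A=0)$ and $t=1-s$. If $t=0$, then $D_c(q)=0$, so assume $t>0$. Put $p_j=\mathbb Ex_j>0$ and $R=\sum_j(1-p_j)/p_j$.

At most $k$ atoms have $A=0$. Assign each to one coordinate $j$ with $x_j=0$. This divides $s$ into at most $k$ parts $s_j\le1-p_j$. Convexity of $x/(1-x)$ gives

$$R\ge\frac{s}{1-s/k}.\tag{9}$$

Let $u_i=\mathbb E[y_i\mid A=1]$ and $v_i=\mathbb E[y_i\mid A=0]$, with $v_i=0$ if $s=0$. Define the polynomial $P(\xi)=\prod_{i=1}^3\{\xi v_i+(1-\xi)u_i\}$, so that $P(s)=\prod_i\mathbb Ey_i$. We have

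$$\operatorname{Cov}(c,x_j)=(1-p_j)\mathbb Ec\ge(1-p_j)t,\qquad \operatorname{Cov}(c,y_i)\ge\operatorname{Cov}(A,y_i)=st(u_i-v_i).$$

The second inequality uses $\operatorname{Cov}(AB,y_i)=(1-\mathbb Ey_i)\,\mathbb E[AB]\ge0$. The deployed cost is $\prod_jp_j\,(1+\kappa\prod_i\mathbb Ey_i)$, so (1) and (9) give

$$\frac{-D_c(q)}{\prod_jp_j}\ \ge\ st\Big\{\frac{1+\kappa P(s)}{1-s/k}-\kappa P'(s)\Big\}.$$

It remains to prove that $(1-s/k)P'(s)-P(s)\le1/\kappa=2-3/k$. The left side is affine in each pair $(u_i,v_i)$, so we may take all $u_i,v_i\in\{0,1\}$. Then $P=0$, which is trivial, or $P(\xi)=\xi^j(1-\xi)^{j'}$ with $j\le3$. In the latter case, the left side is nonpositive for $j=0$. For $j\ge1$, it is at most

$$(1-s)^{j'}\{js^{j-1}-(1+j/k)s^j\}.$$

For $j=1,2$, the expression in braces is at most $1\le2-3/k$. For $j=3$, it is nondecreasing on $[0,1]$ because $k\ge3$, and its value at one is $2-3/k$. Hence $D_c(q)\le0$, and every witness has at least $n+1=N-2$ atoms. □

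## C OTHER REGULARIZERS

Under KL, the weights $\bar h$ in (2) equal the target. Other regularizers allow the two to differ, which creates further reversals.

*Proof of Theorem 5.2.* Every pair of positive laws $(q,b)$ occurs in (2), by taking $\lambda=0$ and $r=f'(q/b)$. Write $h_a=q_a\,\omega(q_a/b_a)$, where $\omega(w)=1/(wf''(w))$.

*Part 1.* The choice $b=q$ gives $\bar h=q$, so $f$-monotonicity implies universal monotonicity. If $\omega$ is constant, then $\bar h=q$ always, and the converse holds.

Otherwise choose $w,w'$ with $\omega(w)<\omega(w')$, and let $c$ be XOR. Choose small masses $q_{11}>q_{00}>0$ with $q_{11}\omega(w)<q_{00}\omega(w')$. Put $b_{11}=q_{11}/w$ and $b_{00}=q_{00}/w'$. Divide the remaining mass of each law equally between $01$ and $10$. Both marginals of $q$ equal some $p>\frac12$, and

$$\operatorname{Cov}_{\bar h}(c,U_q)=(1-2p)(\bar h_{01}+\bar h_{10})(\bar h_{00}-\bar h_{11})<0.$$

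So XOR is universally monotone but not $f$-monotone.

*Part 2.* For a Boolean cost,

$$\operatorname{Cov}_{\bar h}(c,U_q)=\sum_{c(a)=1,\ c(a')=0}\bar h_a\bar h_{a'}\{U_q(a)-U_q(a')\}.$$

The following condition therefore implies $f$-monotonicity for every $f$:

$$U_q(a)\ge U_q(a')\quad\text{for every law }q,\text{ every costly }a,\text{ and every costless }a'.\tag{10}$$

For a power divergence with $\beta\ne1$, we have $h_a\propto b_a^{\beta-1}q_a^{2-\beta}$. With $q$ fixed, $\bar h$ can then be any positive law. Concentrating it near $\{a,a'\}$ and using continuity in $q$ shows that (10) is also necessary. Condition (10) passes to restrictions and to induced costs.

The three listed costs satisfy (10):

- For a conjunction, $U_q$ is nondecreasing and the only costly point is the largest one.
- For $T_{3,2}$, the score is $\sum_io_i(y_j+y_k-1)$ up to a constant, in the notation of Section A.2. This is nonnegative on costly points and nonpositive on costless points.
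- For $\mathbf 1\{z+y\ge2\}$, put $p=\mathbb Ey$ and $m=\Pr(z=1)$. Up to a constant, the score is $\mathbf 1\{z=2\}+p\,\mathbf 1\{z=1\}+my$. It is at least $\min\{1,p+m\}$ on costly points and at most $\max\{p,m\}$ on costless points.

Three other costs violate (10) at a point mass:

| Cost | $q$ | Costly $a$ | Costless $a'$ | $U_q(a)$ | $U_q(a')$ |
|---|---|---|---|---|---|
| XOR | $\delta_{01}$ | $10$ | $00$ | $0$ | $1$ |
| $y_1\vee y_2y_3$ | $\delta_{011}$ | $100$ | $010$ | $1$ | $2$ |
| $T_{4,2}$ | $\delta_{1100}$ | $0011$ | $1000$ | $2$ | $3$ |

Now let a nonconstant cost satisfy (10). It is universally monotone, so its reduced form is XOR or appears in Proposition A.7. The first row of the table excludes XOR. The third row and its dual exclude $T_{n,k}$ whenever $n\ge4$ and $2\le k\le n-1$. The second row and its dual exclude $G_{H,I}$ with $H\ne\varnothing$ and $|I|\ge2$, the duals of these costs, and every three-section cost with $g\ne y_1$.

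What remains are conjunctions, disjunctions, $T_{3,2}$, and $\mathbf 1\{z+y\ge2\}$. A disjunction is induced by a conjunction, so the list is complete. □
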